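\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tU}{\tilde U}
\newcommand{\tV}{\tilde V}
\newcommand{\Wu}{W_{\rm updt}}

\title{Consumption-investment with a peak reference point and drawdown constraint: a corrected verification theorem and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the model of Liang, Luo and Yuan (2022), in which utility is a piecewise exponential function of $c-\alpha h$, where $h$ is the past consumption peak, and consumption must satisfy $c\ge\lambda h$. We assume $0\le\lambda\le\alpha<1$, positive interest and discount rates, and a positive risk premium. Their verification theorem cannot be proved as printed: for $\alpha>0$, we show that its consumption plan is not optimal at any point of the effective region above the bankruptcy threshold. Kim and Wong (2026) found the same defect in related models. The theorem becomes true once the peak-updating boundary and one integration constant are replaced. We give a short proof of this corrected statement, together with the value function, the feedback policy, and strong existence and uniqueness for the closed-loop equation. The proof uses a single solution of the linear dual equation that is nonincreasing in $h$ on the whole quadrant. It needs It\^o's formula and Fatou's lemma, but no optimal stopping, martingale representation or Lipschitz estimates.
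\end{abstract}

\section{Introduction}

A household that sets a spending record has to live with it. The record raises the level against which later consumption is judged, and also the level below which consumption may not fall. Since neither effect can be undone, there is a reason to postpone a new record even when it would pay off today.

\citet{LLY}, henceforth LLY, study this situation in a Black--Scholes market. With $h$ denoting the peak of past consumption, they require $c\ge\lambda h$ and take
\begin{equation}\label{utility}
U(c,h)=u(c-\alpha h),\qquad
u(s)=\begin{cases}(1-e^{-\beta_1s})/\beta_1,&s<0,\\ (1-e^{-\beta_2s})/\beta_2,&s\ge0,\end{cases}
\end{equation}
where $0\le\lambda\le\alpha<1$ and $\beta_1,\beta_2>0$. Their main result is a verification theorem (Theorem 4.1), restated in terms of wealth in their Theorems 4.3 and 4.4. It prescribes raising the peak when the marginal value of wealth $y$ falls to
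\begin{equation}\label{myopic}
\hat z(h)=(1-\alpha)e^{-(1-\alpha)\beta_2h}.
\end{equation}
This is the point at which a higher peak begins to pay off instantaneously.

Our aim is a simple proof of that theorem, and we must say at once that \emph{the theorem as printed is false when $\alpha>0$} (Theorem \ref{false}). What we prove is a corrected statement. The factor $1-\alpha$ in \eqref{myopic} is replaced by the root $w(h)\in(0,1-\alpha]$ of the scalar equation \eqref{root}. The coefficient $C_7$ of LLY changes accordingly, and with it $C_1,C_3,C_5$, which are computed from $C_7$. The form of the solution is otherwise the same. Theorems \ref{ver}--\ref{feedback} cover every initial state and parameter for which the three theorems of LLY are formulated, and they also allow the discount rate to differ from the interest rate. When $\alpha=0$ no correction is needed.

The proof rests on one observation. With the peak frozen at $h$, the dual equation is a linear ODE in $y$. It has a convex particular solution $F(y,h)$ and a decreasing homogeneous solution $y^{q_1}$. Put
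\begin{equation}\label{idea}
\tV(y,h)=F(y,h)+A(h)y^{q_1},\qquad -A'(h)=\max_{y>0}\,y^{-q_1}F_h(y,h),\qquad A(\infty)=0 .
\end{equation}
Then $\tV$ solves the ODE for \emph{all} $y,h>0$, and $\tV_h\le0$ for \emph{all} $y,h>0$. It\^o's formula therefore bounds the utility of every strategy. At the maximizer in \eqref{idea} both $\tV_h$ and $\tV_{yh}$ vanish. The first fact makes the bound sharp, and the second makes $-\tV_y$ a wealth process. We never glue $\tV$ to another function across the boundary.

The closest work is \citet{KW}. They discovered that myopic boundaries of the type \eqref{myopic}, as used by \citet{GHR} and \citet{DLPY}, are suboptimal, and they solved the problem for a broad class of utilities. They require consumption to stay above the reference level, which in the present model is the case $\lambda=\alpha$. In that case our boundary and dual value agree with their Corollary 3.6. Their Proposition 3.2 and Theorem 3.3 already contain the integral equation for the boundary and, in the no-updating region, the form $F+Ay^{q_1}$. Credit for the diagnosis and for the shape of the answer is thus theirs. Their proof enlarges the control set, decomposes the peak into a continuum of optimal stopping problems, solves and reassembles these, establishes the budget identity, and obtains the portfolio by martingale representation. Using \eqref{idea} on the whole quadrant removes these steps, and the budget identity comes out as a by-product.

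In summary, we correct the theorem of LLY over the full range $0\le\lambda\le\alpha<1$ and prove the corrected version directly. We use no lemma from the papers above. The coefficient asymptotics, region-by-region convexity checks and Lipschitz bounds of LLY are not needed either. The optimality proof consists of Lemmas \ref{budget}, \ref{boundary}, \ref{props} and \ref{dualbound} and Appendix \ref{appA}.

Section \ref{model} sets up the problem, and Section \ref{dual} constructs $\tV$. Section \ref{main} states the corrected theorems. Section \ref{compare} disproves the printed ones and gives examples, and Section \ref{concl} concludes. The remaining proofs are in the appendices.

\medskip
\noindent{\bf Related literature.} The problem descends from \citet{Merton}. Constraints tying consumption to its peak were studied by \citet{Dybvig} and \citet{Arun}. Pricing consumption through a static budget constraint is the method of \citet{KLS} and \citet{CH}. The reduction to a family of stopping problems is used for drawdown constraints by \citet{JP} and \citet{JO}, and for adjustable spending standards by \citet{Jeon}. Maximizing the ratio of a payoff to a positive harmonic function, as in \eqref{idea}, is the idea of \citet{BL} in optimal stopping. Formula \eqref{R} below is the classical resolvent of geometric Brownian motion; see \citet{KMZ}.

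\section{Model Formulation}\label{model}

Let $B$ be a Brownian motion with respect to a filtration satisfying the usual conditions. The interest rate is $r>0$, the stock has drift $\mu>r$ and volatility $\sigma>0$, and the discount rate is $\gamma>0$. Fix $x_0,h_0>0$. A consumption rate $c$ and an amount $\pi$ held in the stock generate the wealth and peak processes
\begin{equation}\label{wealth}
dX_t=\big(rX_t+(\mu-r)\pi_t-c_t\big)dt+\sigma\pi_t\,dB_t,\quad X_0=x_0,\qquad h_t=h_0\vee\sup_{s\le t}c_s .
\end{equation}

\begin{definition}
A progressively measurable pair $(c,\pi)$ is \emph{admissible} if for each $t\ge0$, almost surely,
\[
\int_0^t(c_s+\pi_s^2)\,ds<\infty,\qquad h_t<\infty,\qquad c_t\ge\lambda h_t,\qquad X_t>0 .
\]
\end{definition}

With $U$ as in \eqref{utility}, the problem is to find
\[
V(x_0,h_0)=\sup_{(c,\pi)\ {\rm admissible}}J(c),\qquad J(c)=\E\int_0^\infty e^{-\gamma t}U(c_t,h_t)\,dt .
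\]
Since $U\le1/\beta_2$, the expectation is well defined in $[-\infty,\infty)$.

\begin{remark}
LLY state their theorems for $r=\gamma$. Their model permits $\mu=r$, but their formulas divide by $(\mu-r)^2$, so the theorems presuppose $\mu>r$. We do not treat the more general reference point of their Appendix D.
\end{remark}

Set $\theta=(\mu-r)/\sigma$, $k=\theta^2/2$ and
\[
M_t=e^{-(r+k)t-\theta B_t},\qquad Y_t=Y_t(y)=ye^{\gamma t}M_t\quad(y>0).
\]
Then $dY_t=(\gamma-r)Y_t\,dt-\theta Y_t\,dB_t$ and $\E M_t=e^{-rt}$. The following standard lemma also settles the lowest feasible wealth level.

\begin{lemma}\label{budget}
Every admissible strategy satisfies $\E\int_0^\infty M_tc_t\,dt\le x_0$. Hence there is none if $x_0<\lambda h_0/r$. If $x_0=\lambda h_0/r$, then $(c,\pi)\equiv(\lambda h_0,0)$ is optimal.
\end{lemma}

\begin{proof}
By It\^o's formula,
\begin{equation}\label{deflated}
M_tX_t+\int_0^tM_sc_s\,ds=x_0+\int_0^tM_s(\sigma\pi_s-\theta X_s)\,dB_s .
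\end{equation}
This local martingale is nonnegative, hence a supermartingale, which gives the inequality. As $c\ge\lambda h_0$, we get $x_0\ge\lambda h_0/r$. Equality forces $c=\lambda h_0$ a.e., and then $U(c_t,h_t)\le U(\lambda h_0,h_0)$ a.e.
\end{proof}

\section{Derivation of the Solution in Dual Form}\label{dual}

Write $a=a(h)=e^{(\alpha-\lambda)\beta_1h}\ge1$ and $b=b(h)=e^{-(1-\alpha)\beta_2h}<1$. These are the marginal utilities at $c=\lambda h$ and at $c=h$. The maximum
\[
\tU(y,h)=\max_{\lambda h\le c\le h}\{U(c,h)-cy\}
\]
is attained at the unique point
\begin{equation}\label{cstar}
c^*(y,h)=\begin{cases}
\lambda h,&a\le y,\\
\alpha h-\beta_1^{-1}\ln y,&1\le y<a,\\
\alpha h-\beta_2^{-1}\ln y,&b\le y<1,\\
h,&0<y<b .
\end{cases}
\end{equation}
The function $\tU$ is $C^1$ and convex in $y$, with $\tU_y=-c^*$ and
\begin{equation}\label{g}
g(y,h):=\tU_h(y,h)=(1-\alpha)b-y+(1-\alpha)(y-b)^++(\alpha-\lambda)(y-a)^+ .
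\end{equation}
Note that $g\le(1-\alpha)b$ everywhere. Moreover, $g>0$ for $y<\hat z(h)=(1-\alpha)b$, and $g\le0$ for $y\ge\hat z(h)$.

Let $\cL\phi=ky^2\phi_{yy}+(\gamma-r)y\phi_y-\gamma\phi$. Let $q_1<0$ and $q_2>1$ be the roots of $kq(q-1)+(\gamma-r)q-\gamma=0$, so that $\cL y^{q_i}=0$. Define
\begin{equation}\label{R}
R\phi(y)=\frac{1}{k(q_2-q_1)}\left[y^{q_1}\!\int_0^y\frac{\phi(s)}{s^{q_1+1}}\,ds+y^{q_2}\!\int_y^\infty\frac{\phi(s)}{s^{q_2+1}}\,ds\right]=\int_0^\infty\phi(ys)\,\nu(ds),
\end{equation}
where $\nu(ds)=\min\{s^{-q_1-1},s^{-q_2-1}\}\,ds/(k(q_2-q_1))$. Because $-kq_1q_2=\gamma$ and $k(1-q_1)(q_2-1)=r$, the measure $\nu$ has mass $1/\gamma$ and first moment $1/r$. If $\phi$ is continuous and $|\phi|\le C(1+y)$, differentiating \eqref{R} shows that $R\phi\in C^2$ and
\begin{equation}\label{Rprop}
\cL R\phi=-\phi,\qquad \big(y^{-q_1}R\phi\big)'=\frac{y^{q_2-q_1-1}}{k}\int_y^\infty\frac{\phi(s)}{s^{q_2+1}}\,ds .
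\end{equation}
If $\phi$ is jointly continuous in $(y,h)$, with $C$ locally uniform in $h$, then $R\phi$ and its first two $y$-derivatives are jointly continuous. We put
\[
F(\cdot,h)=R\tU(\cdot,h),\qquad G(\cdot,h)=F_h(\cdot,h)=Rg(\cdot,h).
\]

The first lemma locates the maximum in \eqref{idea}.

\begin{lemma}\label{boundary}
Let $\rho(h)=1-\alpha+(\alpha-\lambda)(b/a)^{q_2-1}$. For each $h>0$, the equation
\begin{equation}\label{root}
p(w):=\rho(h)\,w^{q_2}-q_2w+(q_2-1)(1-\alpha)=0
\end{equation}
has exactly one root $w(h)$ in $(0,1-\alpha]$, and $w(h)<1-\alpha$ if and only if $\alpha>0$. The function
\[
z(h)=w(h)\,b(h)
\]
is $C^1$, with $z'<0$ and $z(\infty)=0$. The map $y\mapsto y^{-q_1}G(y,h)$ attains its maximum at $z(h)$ and is strictly decreasing on $[z(h),\hat z(h)]$. The maximum equals
\begin{equation}\label{D}
D(h)=\frac{z(h)^{-q_1}}{k(q_2-q_1)}\left[\frac{(1-\alpha)b(h)}{-q_1}-\frac{z(h)}{1-q_1}\right]>0 .
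\end{equation}
\end{lemma}

\begin{proof}
We have $0<\rho\le1$ and $\rho'\le0$. So $p'<0$ on $(0,1)$, while $p(0)>0$ and
\[
p(1-\alpha)=(1-\alpha)\big(\rho(1-\alpha)^{q_2-1}-1\big).
\]
If $\alpha=0$, then $\rho=1$ and $w\equiv1$. If $\alpha>0$, then $p(1-\alpha)<0$, and the implicit function theorem gives $w'=-\rho'w^{q_2}/p'(w)\le0$. The assertions about $w$ and $z$ follow.

By \eqref{Rprop}, the derivative of $y^{-q_1}G$ has the sign of $I(y)=\int_y^\infty s^{-q_2-1}g(s,h)\,ds$. For $y\ge\hat z(h)$ the integrand is nonpositive, so $I(y)\le0$. For $y\le b$, use \eqref{g} and $\int_K^\infty s^{-q_2-1}(s-K)\,ds=K^{1-q_2}/(q_2(q_2-1))$ to get
\[
I(y)=\frac{b\,y^{-q_2}}{q_2(q_2-1)}\;p(y/b).
\]
Thus $I>0$ on $(0,z(h))$ and $I<0$ on $(z(h),\hat z(h)]$. Finally, $I(z(h))=0$ removes the second integral in \eqref{R} at $y=z(h)$. The first has a positive integrand and gives \eqref{D}.
\end{proof}

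For $\ell\ge h$ and $y\ge z(h)\ge z(\ell)$, we have $D(\ell)y^{q_1}\le G(z(\ell),\ell)\le(1-\alpha)b(\ell)/\gamma$. Integrating in $\ell$ shows that $A(h):=\int_h^\infty D(\ell)\,d\ell$ is finite and that
\begin{equation}\label{Abound}
0<A(h)y^{q_1}\le\frac1{\gamma\beta_2}\qquad\text{for }y\ge z(h).
\end{equation}
On the whole quadrant $y,h>0$, define
\[
\tV(y,h)=F(y,h)+A(h)y^{q_1},\qquad \cX(y,h)=-\tV_y(y,h),\qquad \Wu(h)=\cX(z(h),h).
\]

\begin{lemma}\label{props}
\begin{enumerate}
\item[(i)] $\tV$ and $\cX$ are of class $C^{2,1}$, with $\cL\tV=-\tU$ and $\cL(y\cX)=-yc^*$.
\item[(ii)] $\tV_h\le0$ everywhere, and $\tV_h=\cX_h=0$ on the curve $y=z(h)$.
\item[(iii)] $\cX_y<0$, $\cX(0+,h)=\infty$ and $\cX(\infty,h)=\lambda h/r$. Also $\Wu'>0$ and $\Wu(\infty)=\infty$.
\item[(iv)] $\tV+y\cX\le(2-q_1)/(\gamma\beta_2)$ for $y\ge z(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating under the integral sign,
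\begin{equation}\label{X}
\cX(y,h)=\int_0^\infty c^*(ys,h)\,s\,\nu(ds)-q_1A(h)y^{q_1-1},\qquad\text{that is,}\qquad y\cX=R[yc^*]-q_1Ay^{q_1}.
\end{equation}
Also $\tV_h=G-Dy^{q_1}$ and $\cX_h=-\partial_y(G-Dy^{q_1})$, and both are continuous. So (i) follows from \eqref{Rprop}. By Lemma \ref{boundary}, $G-Dy^{q_1}$ is nonpositive and attains the interior maximum $0$ at $y=z(h)$. This is (ii).

In \eqref{X}, $c^*$ is bounded, nonincreasing in $y$ and eventually equal to $\lambda h$, and $-q_1A>0$. This gives the first sentence of (iii). By (ii), $\Wu'=\cX_yz'>0$. Since $c^*(z(h)s,h)=h$ for $s\le1$, we have $\Wu(h)\ge h\int_0^1s\,\nu(ds)\to\infty$.

Finally, $\tV+y\cX=R[U(c^*,h)]+(1-q_1)Ay^{q_1}$, so (iv) follows from $U\le1/\beta_2$ and \eqref{Abound}.
\end{proof}

The optimality proof needs nothing more about $\tV$. To make the solution explicit, we evaluate $F$.

\begin{lemma}\label{closed}
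Let $\kappa_i=\big[k(q_2-q_1)q_i(q_i-1)^2\big]^{-1}$ and $P(y)=\frac{y\ln y}{r}+\frac{\gamma-2r+k}{r^2}\,y+\frac1\gamma$. Then
\begin{equation}\label{pieces}
\tV(y,h)=\begin{cases}
C_1y^{q_1}+C_2y^{q_2}-\lambda hy/r+(1-a)/(\gamma\beta_1),&a\le y,\\
C_3y^{q_1}+C_4y^{q_2}-\alpha hy/r+P(y)/\beta_1,&1\le y<a,\\
C_5y^{q_1}+C_6y^{q_2}-\alpha hy/r+P(y)/\beta_2,&b\le y<1,\\
C_7y^{q_1}+C_8y^{q_2}-hy/r+(1-b)/(\gamma\beta_2),&0<y<b,
\end{cases}
\end{equation}
where
\begin{align*}
C_2&=0,&C_4&=-\frac{\kappa_2a^{1-q_2}}{\beta_1},&C_6&=C_4+\frac{\kappa_2}{\beta_1}-\frac{\kappa_2}{\beta_2},&C_8&=C_6+\frac{\kappa_2b^{1-q_2}}{\beta_2},\\
C_7&=A(h),&C_5&=C_7+\frac{\kappa_1b^{1-q_1}}{\beta_2},&C_3&=C_5+\frac{\kappa_1}{\beta_1}-\frac{\kappa_1}{\beta_2},&C_1&=C_3-\frac{\kappa_1a^{1-q_1}}{\beta_1}.
\end{align*}
\end{lemma}

\begin{proof}
See Appendix \ref{appC}.
\end{proof}

For $r=\gamma$ we have $q_1+q_2=1$ and $q_i(q_i-1)=\gamma/k$, so $\kappa_i=kq_i/(\gamma^2(q_2-q_1))$. The formulas of Lemma \ref{closed} are then (3.10) and (3.13)--(3.18) of LLY, except for the value of $C_7$.

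\section{Verification Theorem and Optimal Strategy}\label{main}

The effective region is
\[
\cC=\{(x,h)\in(0,\infty)^2:\ \lambda h/r\le x\le\Wu(h)\}.
\]
By Lemma \ref{props}(iii), $\cX(\cdot,h)$ has an inverse $f(\cdot,h)$ on $(\lambda h/r,\infty)$, and $x\le\Wu(h)$ is equivalent to $f(x,h)\ge z(h)$. Define
\begin{equation}\label{Hpi}
H_t(y)=z^{-1}\Big(z(h_0)\wedge\min_{s\le t}Y_s(y)\Big),\qquad \pi^*(y,h)=\frac{\mu-r}{\sigma^2}\,y\tV_{yy}(y,h).
\end{equation}
On the $j$th line of \eqref{pieces}, this reads
\[
\pi^*(y,h)=\frac{\mu-r}{\sigma^2}\Big[q_1(q_1-1)C_{2j-1}y^{q_1-1}+q_2(q_2-1)C_{2j}y^{q_2-1}+e_j\Big],
\]
with $e_1=e_4=0$, $e_2=1/(r\beta_1)$ and $e_3=1/(r\beta_2)$. All results below hold under the assumptions of Section \ref{model}.

\begin{theorem}[Verification Theorem]\label{ver}
Let $(x_0,h_0)\in\cC$ with $x_0>\lambda h_0/r$. The equation
\begin{equation}\label{ystar}
\E\int_0^\infty M_t\,c^*\big(Y_t(y),H_t(y)\big)\,dt=x_0
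\end{equation}
has a unique solution $y^*>0$, namely $y^*=f(x_0,h_0)$. With $Y=Y(y^*)$ and $H=H(y^*)$, the strategy
\[
c^*_t=c^*(Y_t,H_t),\qquad \pi^*_t=\pi^*(Y_t,H_t)
\]
is admissible and optimal. Its peak is $H_t=h_0\vee\sup_{s\le t}c^*_s$, its wealth is $X^*_t=\cX(Y_t,H_t)$, and its utility is $\tV(y^*,h_0)+x_0y^*$.
\end{theorem}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The remaining points of $\cC$, where $x_0=\lambda h_0/r$, correspond to $y^*=\infty$ and are covered by Lemma \ref{budget}. We now pass to the primal variables.

\begin{theorem}\label{value}
For $(x,h)\in\cC$ with $x>\lambda h/r$,
\[
V(x,h)=\tV\big(f(x,h),h\big)+xf(x,h)=\min_{y>0}\{\tV(y,h)+xy\},
\]
with $\tV$ given by \eqref{pieces}. If $x=\lambda h/r>0$, then $V(x,h)=U(\lambda h,h)/\gamma$.
\end{theorem}

\begin{proof}
Combine Theorem \ref{ver}, the convexity of $\tV(\cdot,h)$ and Lemma \ref{budget}.
\end{proof}

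Put $W_{\rm bkrp}(h)=\lambda h/r$, $W_{\rm low}(h)=\cX(a,h)$, $W_{\rm ref}(h)=\cX(1,h)$ and $W_{\rm peak}(h)=\cX(b,h)$. Since $\cX_y<0$, the five thresholds satisfy $W_{\rm bkrp}<W_{\rm low}\le W_{\rm ref}<W_{\rm peak}\le\Wu$. Substituting $y=f(x,h)$ in \eqref{cstar} and \eqref{Hpi} gives
\[
c^*_{\rm primal}(x,h)=\begin{cases}
\lambda h,&W_{\rm bkrp}(h)\le x\le W_{\rm low}(h),\\
\alpha h-\beta_1^{-1}\ln f(x,h),&W_{\rm low}(h)<x\le W_{\rm ref}(h),\\
\alpha h-\beta_2^{-1}\ln f(x,h),&W_{\rm ref}(h)<x\le W_{\rm peak}(h),\\
h,&W_{\rm peak}(h)<x\le\Wu(h),
\end{cases}
\]
and $\pi^*_{\rm primal}(x,h)=\pi^*(f(x,h),h)$. We set $\pi^*_{\rm primal}=0$ at $x=W_{\rm bkrp}(h)$.

\begin{theorem}\label{feedback}
Let $(x_0,h_0)\in\cC$. Up to indistinguishability, there is exactly one continuous adapted $\cC$-valued process $(X,\bar H)$ starting from $(x_0,h_0)$ such that
\begin{equation}\label{loop}
dX_t=\big(rX_t+(\mu-r)\pi^*_{\rm primal}(X_t,\bar H_t)-c^*_{\rm primal}(X_t,\bar H_t)\big)dt+\sigma\pi^*_{\rm primal}(X_t,\bar H_t)\,dB_t
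\end{equation}
and $\bar H$ is nondecreasing and increases only when $X=\Wu(\bar H)$. This process is a strong solution. It satisfies $\bar H_t=h_0\vee\sup_{s\le t}c^*_{\rm primal}(X_s,\bar H_s)$, and the resulting feedback strategy is optimal.
\end{theorem}

\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{remark}
That the peak moves only on $x=\Wu(h)$ is the updating rule described by LLY. It must be part of the equation. The running-maximum identity alone does not determine $\bar H$, because $c^*_{\rm primal}(x,h)=h$ throughout the last region.
\end{remark}

For completeness, we also treat initial wealth above the effective region.

\begin{proposition}\label{jump}
Let $x_0>\Wu(h_0)$ and $h_1=\Wu^{-1}(x_0)$. Then $V(x_0,h_0)=V(x_0,h_1)$, and the strategy of Theorem \ref{ver} for $(x_0,h_1)$ is optimal for $(x_0,h_0)$.
\end{proposition}

\begin{proof}
See Appendix \ref{appC}.
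\end{proof}

\section{Comparison with the Myopic Boundary}\label{compare}

Theorem 4.1 of LLY uses the same function $c^*$. Its peak process, identified in their Lemma B.2, is
\[
\hat H_t(y)=\hat z^{-1}\Big(\hat z(h_0)\wedge\min_{s\le t}Y_s(y)\Big).
\]
For $r=\gamma$ their dual function is $\hat V=F+\hat Ay^{q_1}$, where $\hat A$ is their coefficient $C_7$. In our notation, their (3.16) reads
\begin{equation}\label{Ahat}
\hat A(h)=\kappa_2(q_2-1)(1-\alpha)^{q_2-q_1}\left[\frac{b^{1-q_1}}{(1-q_1)\beta_2}+\frac{(\alpha-\lambda)\,a^{1-q_2}b^{q_2-q_1}}{(1-\alpha)(q_2-q_1)\beta_2+(\alpha-\lambda)(q_2-1)\beta_1}\right].
\end{equation}
Their effective region is $\hat\cC=\{(x,h)\in(0,\infty)^2:\lambda h/r\le x\le-\hat V_y(\hat z(h),h)\}$, and their value function is $\min_{y>0}\{\hat V(y,h)+xy\}$.\footnote{The display in their Theorem 4.3 omits the term $xf(x,h)$, which appears in its proof. We restore it. Without it the expression is smaller still.}

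\begin{theorem}\label{false}
\begin{enumerate}
\item[(i)] Let $\alpha>0$ and $(x_0,h_0)\in\cC$ with $x_0>\lambda h_0/r$. For no $\hat y>0$ is $\hat c_t=c^*(Y_t(\hat y),\hat H_t(\hat y))$ the consumption of an optimal strategy.
\item[(ii)] Let $r=\gamma$. Then $\hat\cC\subset\cC$. If $\alpha=0$, then $\hat z=z$ and $\hat V=\tV$. If $\alpha>0$, then $\hat A<A$, and $\min_{y>0}\{\hat V(y,h)+xy\}<V(x,h)$ at every point of $\hat\cC$ with $x>\lambda h/r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) As in Step 1 of Appendix \ref{appA}, the peak of $\hat c$ is $\hat H=\hat H(\hat y)$. Suppose $\hat c$ is optimal. Then both inequalities in \eqref{chain} are equalities for $c=\hat c$ and $y=y^*$. The first equality gives
\[
c^*(Y_t(\hat y),\hat H_t)=c^*(Y_t(y^*),\hat H_t)\qquad dt\otimes d\mathbb P\text{-a.e.}
\]
On the set $\{b(h_0)<Y_t(y^*)<1\}$, which has positive measure, the right side lies in $(\alpha\hat H_t,\hat H_t)$. The function $c^*(\cdot,\hat H_t)$ takes each such value only once, so $\hat y=y^*$.

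The continuous process $\hat H$ is nonconstant with positive probability. It increases only when $Y=\hat z(\hat H)$, and $\tV_h<0$ there by Lemma \ref{boundary}. By Lemma \ref{dualbound}, the second inequality in \eqref{chain} is strict. This is a contradiction.

(ii) By Lemma \ref{closed}, for $y\le b$ and $r=\gamma$,
\[
G(y,h)=C_8'(h)y^{q_2}+\frac{\hat z(h)-y}{\gamma},\qquad C_8'=\kappa_2(q_2-1)\rho\,b^{1-q_2}.
\]
Differentiating \eqref{Ahat} gives
\[
-\hat A'=\kappa_2(q_2-1)(1-\alpha)^{q_2-q_1}\rho\,b^{1-q_1}=\hat z^{-q_1}G(\hat z,h).
\]
By Lemma \ref{boundary}, this equals $D$ if $\alpha=0$ and is smaller than $D$ if $\alpha>0$. Both $\hat A$ and $A$ vanish at infinity, so $\hat A=A$ in the first case and $\hat A<A$ in the second. Hence $-\hat V_y(\hat z,h)\le\cX(\hat z,h)\le\Wu(h)$, which gives $\hat\cC\subset\cC$. For $\alpha>0$ and $y=f(x,h)$, we get $\hat V(y,h)+xy<\tV(y,h)+xy=V(x,h)$.
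\end{proof}

\begin{remark}
The step that fails in LLY is their Lemma B.1, whose proof is omitted. It asserts that $\hat H$ gives an upper bound for the dual functional. By Lemma \ref{dualbound}, the dual value of $\hat H$ is strictly below $\tV(y^*,h_0)$ when $\alpha>0$, and $H$ attains $\tV(y^*,h_0)$.
\end{remark}

The discrepancy can be checked by hand. Take $r=\gamma=0.04$, $\mu=0.08$ and $\sigma=0.2$, so that $q_1=-1$ and $q_2=2$. Then
\[
w(h)=\frac{1-\alpha}{1+\sqrt{1-(1-\alpha)\rho(h)}}.
\]
For $\lambda=\alpha=2/5$, this gives $w=1/3$ in place of $3/5$. Correspondingly, $D=\frac{13}{135}\,b^2/\gamma$, whereas $-\hat A'=\frac{27}{625}\,b^2/\gamma$.

For the baseline parameters of LLY ($\lambda=0.3$, $\alpha=0.7$, $r=\gamma=0.04$, $\mu=0.12$, $\sigma=0.3$), we have $q_2=(1+\sqrt{5.5})/2$ and $0.3\le\rho\le0.7$. Equation \eqref{root} then gives $0.12<w(h)<0.14$ for every $h$, in place of $0.3$.

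\section{Conclusion}\label{concl}

For $\alpha>0$, the peak should be raised at a strictly lower marginal value of wealth than LLY prescribe. With this correction, their description of the optimal policy by five wealth thresholds holds for all $0\le\lambda\le\alpha<1$, $\mu>r>0$ and $\gamma>0$. The verification is short because one function solves the linear dual equation and is monotone in the peak on both sides of the boundary. We have not re-examined the numerical and economic conclusions that LLY draw from their coefficients.

\appendix
\section{Proof of the Verification Theorem}\label{appA}

\begin{proof}[Proof of Theorem \ref{ver}]
Fix any $y\ge z(h_0)$ and put $x=\cX(y,h_0)$, $Y=Y(y)$ and $H=H(y)$. The process $H$ is continuous and nondecreasing, $H_0=h_0$ and $Y\ge z(H)$. The measure $dH$ is carried by $\{Y=z(H)\}$. By Lemma \ref{props}(ii),
\begin{equation}\label{flat}
\tV_h(Y_t,H_t)\,dH_t=\cX_h(Y_t,H_t)\,dH_t=0 .
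\end{equation}

\emph{Step 1: the strategy is admissible with initial wealth $x$.} We have $\lambda H_t\le c^*_t\le H_t$. If $H_t>h_0$, let $s\le t$ be a time at which $Y$ attains its minimum over $[0,t]$. Then $H_s=H_t$ and $Y_s=z(H_s)\le b(H_s)$, so $c^*_s=H_t$. Thus $H$ is the peak of $c^*$.

The identity $\cL(y\cX)=-yc^*$ and the definition of $\pi^*$ can be written as
\begin{equation}\label{drift}
ky^2\cX_{yy}+(\gamma-r)y\cX_y=r\cX+(\mu-r)\pi^*-c^*,\qquad -\theta y\cX_y=\sigma\pi^* .
\end{equation}
By It\^o's formula, \eqref{flat} and \eqref{drift}, the process $X^*=\cX(Y,H)$ solves the wealth equation with $X_0^*=x$. It is positive by Lemma \ref{props}(iii), and $c^*,\pi^*$ have continuous paths. So the strategy is admissible.

\emph{Step 2: its utility is at least $\tV(y,h_0)+xy$.} By Lemma \ref{props}(i), $\cL(\tV+y\cX)=-U(c^*,h)$. Together with \eqref{flat}, this shows that
\[
\Gamma_t=e^{-\gamma t}\big(\tV(Y_t,H_t)+Y_tX^*_t\big)+\int_0^te^{-\gamma s}U(c^*_s,H_s)\,ds
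\]
is a local martingale. It is bounded above, by Lemma \ref{props}(iv) and $U\le1/\beta_2$. Fatou's lemma therefore gives
\[
\tV(y,h_0)+xy=\Gamma_0\le\E\Gamma_T\le\frac{2-q_1}{\gamma\beta_2}\,e^{-\gamma T}+\E\int_0^Te^{-\gamma s}U(c^*_s,H_s)\,ds .
\]
Letting $T\to\infty$, with monotone convergence applied to $1/\beta_2-U$, we obtain $J(c^*)\ge\tV(y,h_0)+xy$.

\emph{Step 3: no strategy does better.} Let $(c,\pi)$ be admissible for $(x,h_0)$, with peak $(h_t)$. By the definition of $\tU$, and then by Lemmas \ref{dualbound} and \ref{budget},
\begin{equation}\label{chain}
J(c)\le\E\int_0^\infty e^{-\gamma t}\tU(Y_t,h_t)\,dt+y\,\E\int_0^\infty M_tc_t\,dt\le\tV(y,h_0)+xy .
\end{equation}
Hence $(c^*,\pi^*)$ is optimal for $(x,h_0)$. For $c=c^*$ both lemmas must hold with equality. In particular, $\E\int_0^\infty M_tc^*_t\,dt=x$.

\emph{Step 4: the multiplier.} By Step 3, the left side of \eqref{ystar} equals $\cX(y,h_0)$ for $y\ge z(h_0)$. In this range, \eqref{ystar} has the single solution $f(x_0,h_0)$. If $y<z(h_0)$, then $H(y)$ is unchanged when $h_0$ is replaced by $h_1=z^{-1}(y)>h_0$. The left side then equals $\Wu(h_1)>\Wu(h_0)\ge x_0$, so there is no other solution. Taking $y=f(x_0,h_0)$ in Steps 1--3 completes the proof.
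\end{proof}

\section{Auxiliary Lemma for Theorem \ref{ver} and Its Proof}\label{appB}

\begin{lemma}\label{dualbound}
Let $y>0$, $Y=Y(y)$, and let $\eta\ge h_0$ be a finite, adapted, nondecreasing process. Then
\[
\E\int_0^\infty e^{-\gamma t}\tU(Y_t,\eta_t)\,dt\le\tV(y,h_0).
\]
The inequality is strict if $\eta$ is continuous and $\int_0^\infty|\tV_h(Y_t,\eta_t)|\,d\eta_t>0$ with positive probability.
\end{lemma}

\begin{proof}
Replacing $\eta_t$ by $\eta_{t+}$ changes each path at only countably many times, so we may assume that $\eta$ is right-continuous. Fix $n>h_0$ and let $\eta^n=\eta\wedge n$. It\^o's formula and $\cL\tV=-\tU$ give
\[
e^{-\gamma T}\tV(Y_T,\eta^n_T)+\int_0^Te^{-\gamma t}\tU(Y_t,\eta^n_t)\,dt+K^n_T=\tV(y,\eta^n_0)+\theta\int_0^Te^{-\gamma t}Y_t\cX(Y_t,\eta^n_t)\,dB_t,
\]
where, with $\eta^{n,c}$ denoting the continuous part of $\eta^n$,
\[
K^n_T=-\int_0^Te^{-\gamma t}\tV_h(Y_t,\eta^n_t)\,d\eta^{n,c}_t-\sum_{0<t\le T}e^{-\gamma t}\big[\tV(Y_t,\eta^n_t)-\tV(Y_t,\eta^n_{t-})\big].
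\]
Because $\tV_h\le0$ everywhere, $K^n$ is nonnegative and nondecreasing, and $\tV(y,\eta_0^n)\le\tV(y,h_0)$.

For $h\in[h_0,n]$ and all $v>0$, \eqref{R} and \eqref{X} give, with $C$ depending on $n$,
\[
|\tU(v,h)|\le C(1+v),\qquad \tV(v,h)\ge F(v,h)\ge-C(1+v),\qquad 0<v\cX(v,h)\le C(v+v^{q_1}).
\]
The last bound makes the stochastic integral a martingale. Take expectations and let $T\to\infty$, using $\E e^{-\gamma t}(1+Y_t)=e^{-\gamma t}+ye^{-rt}$. This yields
\[
\E\int_0^\infty e^{-\gamma t}\tU(Y_t,\eta^n_t)\,dt+\E K^n_\infty\le\tV(y,h_0).
\]
Since $\tU_h\le(1-\alpha)b=-b'/\beta_2$, we have $\tU(v,h)\le\tU(v,h\wedge n)+b(n)/\beta_2$. Therefore
\[
\E\int_0^\infty e^{-\gamma t}\tU(Y_t,\eta_t)\,dt\le\tV(y,h_0)-\E K^n_\infty+\frac{b(n)}{\gamma\beta_2}.
\]
Letting $n\to\infty$ proves the inequality. For continuous $\eta$, $K^n_\infty$ increases to $\int_0^\infty e^{-\gamma t}|\tV_h(Y_t,\eta_t)|\,d\eta_t$, which proves the last assertion.
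\end{proof}

\section{Proofs of Other Results in Sections \ref{dual} and \ref{main}}\label{appC}

\begin{proof}[Proof of Lemma \ref{closed}]
Let $\psi(y)=(y\ln y-y+1)\mathbf 1_{\{y\ge1\}}$. Substituting \eqref{cstar} into $U(c,h)-cy$ gives
\[
\tU(y,h)=\frac{1-b}{\beta_2}-hy+\frac{b\psi(y/b)-\psi(y)}{\beta_2}+\frac{\psi(y)-a\psi(y/a)}{\beta_1}.
\]
The integrals in \eqref{R} converge for $\psi$ because $q_2>1$. Integrating directly,
\[
R\psi(y)=\kappa_2y^{q_2}\quad(y\le1),\qquad R\psi(y)=\kappa_1y^{q_1}+P(y)\quad(y\ge1).
\]
The operator $R$ commutes with dilations, $R1=1/\gamma$ and $Ry=y/r$. Apply $R$ to each term of $\tU$, use
\[
KP(y/K)=P(y)-\frac{y\ln K}{r}+\frac{K-1}{\gamma}\qquad(K=a,b),
\]
and add $A(h)y^{q_1}$. The result is \eqref{pieces}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{feedback}]
Suppose first that $x_0>\lambda h_0/r$. The pair $(X^*,H)$ of Theorem \ref{ver} is adapted to the filtration of $B$ and has all the stated properties. It remains to prove uniqueness.

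Let $(X,\bar H)$ be any solution, and let $\zeta$ be the first time that $X=\lambda\bar H/r$. By the implicit function theorem, $f$ is $C^{2,1}$ on $\{x>\lambda h/r\}$, with
\[
f_x=1/\cX_y,\qquad f_{xx}=-\cX_{yy}/\cX_y^3,\qquad f_h=-\cX_h/\cX_y .
\]
In particular, $f_h=0$ on $x=\Wu(h)$. Put $\bar Y=f(X,\bar H)$ on $[0,\zeta)$. In It\^o's formula for $\bar Y$, the $d\bar H$ term vanishes, and by \eqref{drift} the terms containing $\cX_{yy}$ cancel. What remains is
\[
d\bar Y_t=(\gamma-r)\bar Y_t\,dt-\theta\bar Y_t\,dB_t,\qquad \bar Y_0=y^* .
\]
So $\bar Y=Y(y^*)=Y$ on $[0,\zeta)$.

Since $(X,\bar H)$ stays in $\cC$, we have $Y_s\ge z(\bar H_s)\ge z(\bar H_t)$ for $s\le t<\zeta$. Hence $\bar H_t\ge H_t$. Conversely, suppose $\bar H_t>h_0$. The first time $s$ with $\bar H_s=\bar H_t$ is a point of increase of $\bar H$. Thus $z(\bar H_t)=Y_s\ge z(H_t)$, and $\bar H_t\le H_t$. Therefore $(X,\bar H)=(X^*,H)$ on $[0,\zeta)$. Since $X^*>\lambda H/r$ at all times, continuity forces $\zeta=\infty$.

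If $x_0=\lambda h_0/r$, the constant pair is a solution, and it is optimal by Lemma \ref{budget}. For any solution, with consumption $c$, \eqref{deflated} shows that
\[
M_t(X_t-x_0)+\int_0^tM_s(c_s-\lambda h_0)\,ds
\]
is a local martingale starting from $0$. Both terms are nonnegative, so both vanish. Hence $X\equiv x_0<\Wu(\bar H)$, and $\bar H\equiv h_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{jump}]
The optimal strategy for $(x_0,h_1)$ consumes $h_1$ at time $0$, so it has the same peak when started from $h_0$. Thus $V(x_0,h_0)\ge V(x_0,h_1)$.

Conversely, let $(c,\pi)$ be admissible for $(x_0,h_0)$. For small $\varepsilon>0$, we have $(x_0,h_1+\varepsilon)\in\cC$. Let $(c',\pi')$ be optimal there, and put $\delta=\varepsilon/(h_1+\varepsilon-h_0)$. The peak of $\delta c+(1-\delta)c'$ started from $h_1$ is at most the same mixture of the two peaks. So the mixed strategy is admissible for $(x_0,h_1)$. As $U$ is jointly concave and nonincreasing in $h$,
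\[
V(x_0,h_1)\ge\delta J(c)+(1-\delta)V(x_0,h_1+\varepsilon).
\]
By Theorem \ref{value}, the right derivative of $V(x_0,\cdot)$ at $h_1$ is $\tV_h(z(h_1),h_1)=0$. Hence $V(x_0,h_1+\varepsilon)=V(x_0,h_1)+o(\delta)$. Dividing by $\delta$ and letting $\varepsilon\downarrow0$ gives $J(c)\le V(x_0,h_1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arun(2012)]{Arun}
T.~Arun. The Merton problem with a drawdown constraint on consumption. arXiv:1210.5205, 2012.

\bibitem[Beibel and Lerche(1997)]{BL}
M.~Beibel and H.~R. Lerche. A new look at optimal stopping problems related to mathematical finance. \emph{Statistica Sinica}, 7:93--108, 1997.

\bibitem[Cox and Huang(1989)]{CH}
J.~C. Cox and C.-F. Huang. Optimal consumption and portfolio policies when asset prices follow a diffusion process. \emph{Journal of Economic Theory}, 49:33--83, 1989.

\bibitem[Deng et~al.(2022)]{DLPY}
S.~Deng, X.~Li, H.~Pham and X.~Yu. Optimal consumption with reference to past spending maximum. \emph{Finance and Stochastics}, 26:217--266, 2022.

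\bibitem[Dybvig(1995)]{Dybvig}
P.~H. Dybvig. Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living. \emph{Review of Economic Studies}, 62:287--313, 1995.

\bibitem[Guasoni et~al.(2020)]{GHR}
P.~Guasoni, G.~Huberman and D.~Ren. Shortfall aversion. \emph{Mathematical Finance}, 30:869--920, 2020.

\bibitem[Jeon(2026)]{Jeon}
J.~Jeon. Optimal consumption and portfolio choice with two adjustable spending standards. arXiv:2612.19698, 2026.

\bibitem[Jeon and Oh(2022)]{JO}
J.~Jeon and J.~Oh. Finite horizon portfolio selection problem with a drawdown constraint on consumption. \emph{Journal of Mathematical Analysis and Applications}, 506:125542, 2022.

\bibitem[Jeon and Park(2021)]{JP}
J.~Jeon and K.~Park. Portfolio selection with drawdown constraint on consumption: a generalization model. \emph{Mathematical Methods of Operations Research}, 93:243--289, 2021.

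\bibitem[Karatzas et~al.(1987)]{KLS}
I.~Karatzas, J.~P. Lehoczky and S.~E. Shreve. Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon. \emph{SIAM Journal on Control and Optimization}, 25:1557--1586, 1987.

\bibitem[Kim and Wong(2026)]{KW}
J.~Kim and H.~Y. Wong. Duality of shortfall aversion. arXiv:2610.32350, 2026.

\bibitem[Knudsen et~al.(1998)]{KMZ}
T.~S. Knudsen, B.~Meister and M.~Zervos. Valuation of investments in real assets with implications for the stock prices. \emph{SIAM Journal on Control and Optimization}, 36:2082--2102, 1998.

\bibitem[Liang et~al.(2022)]{LLY}
Z.~Liang, X.~Luo and F.~Yuan. Consumption-investment decisions with endogenous reference point and drawdown constraint. arXiv:2204.00530, version of November 2022.

\bibitem[Merton(1969)]{Merton}
R.~C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Review of Economics and Statistics}, 51:247--257, 1969.

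\end{thebibliography}
\end{document}
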